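# The Information Cost of Co-primary Spectrum Pooling: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operators that build a common spectrum pool want to agree on their contributions without disclosing their utilities. This paper determines how much they must disclose beyond the equilibrium itself. There are $N$ operators with separable concave utilities and best-response slopes in $[-L,0]$, for a fixed $L\in(0,1)$. All messages are public, and the operators follow an agreed protocol. For large $N$ and expected $\ell_1$ error $\varepsilon\le1$, the least achievable leakage, measured by conditional mutual information under the worst prior, is $\Theta(\sqrt N\log(N/\varepsilon))$. An explicit randomized negotiation attains this order. The lower bound allows any number of rounds and unlimited computation. Leakage of order $\sqrt N$ is unavoidable even for a suitable prior with independent, identically distributed utilities. Randomization is necessary: every accurate deterministic protocol leaks $\Omega(N)$ under some prior.

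## I. Introduction

Direct communication between subscribers of different mobile operators needs spectrum that all of them may use. One solution is a pool to which each operator gives part of its licensed band. The amount that an operator wants to give depends on its load and its service targets, which it would rather not show to competitors.

Cho, Koufos, Jäntti and Kim [1], extending the two-operator study [2], choose a non-cooperative model for this reason. They show that the Nash equilibrium (NE) is unique when all best-response slopes lie in $(-1,0)$. They propose to reach it by Jacobi play, in which only proposals are exchanged. However, with a known smoothing parameter, each proposal discloses a point of its sender's best-response curve. This leaves open how much an operator has to reveal in order to reach agreement.

Leakage can be removed with additional infrastructure. Secure computation uses private channels or hardness assumptions [3], and has been used to clear a market [4]. Equilibria of aggregative games can be computed with correlated masks exchanged between neighbors [5], or by a differentially private mediator [6]. These results do not describe what is possible in an open negotiation.

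Privacy without such infrastructure was studied by Kushilevitz [7] and by Bar-Yehuda et al. [8], who measure the information revealed beyond the output. Perfect privacy is impossible for second-price auctions [9]. It is also impossible for the Walrasian double auction under deterministic questions to individual agents [10]. The closest quantitative results are those of Feigenbaum, Jaggard and Schapira [11] and Ada et al. [12]. They concern two parties, and [11] includes a public-good problem. These works do not determine how the unavoidable leakage of an equilibrium computation grows with the number of participants.

For the pooling games of Section II, public communication and large $N$, the contributions are as follows.

- A randomized negotiation reaches the NE within expected $\ell_1$ error $\varepsilon\le 1$ and leaks $O(\sqrt N\log(N/\varepsilon))$ in total, under every prior. For comparison, writing down the agreement takes order $N\log(N/\varepsilon)$ bits.
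- There is a prior under which every protocol of this accuracy leaks $\Omega(\sqrt N\log(N/\varepsilon))$. There is also an i.i.d. prior under which every such protocol leaks $\Omega(\sqrt N)$.
- Every deterministic protocol of this accuracy leaks $\Omega(N)$ under some prior. Thus no deterministic tuning or quantization of Jacobi play can attain the optimal order.

Some tools are borrowed. Laplace noise comes from differential privacy [13], where an error of order $\sqrt N$ in locally perturbed sums is familiar [14]. The use of conditioning, the chain rule and Hellinger distance in the lower bound follows information complexity [15].

Section II gives the model and the main theorem. Section III presents the negotiation algorithm, and Section IV the lower bounds. Section V concludes. Proofs are collected in the Appendix.

## II. System model and problem formulation

### A. System model

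Operator $i\in\{1,\dots,N\}$ contributes $\beta_i\in[\beta_i^{\min},\beta_i^{\max}]\subseteq[0,1]$ and has utility

$$U_i=f_i(\beta_i)+g_i\Big(\sum_j\beta_j\Big).$$

The overlay utilities of [1], with fixed mode selection, have this form. The functions $f_i$ and $g_i$ are $C^2$, with $f_i''<0$ and $g_i''\le0$. For a public constant $L\in(0,1)$, the best-response slope satisfies

$$J_i=-\frac{g_i''(y)}{f_i''(\beta_i)+g_i''(y)}\in[-L,0]$$

for all feasible $\beta_i$ and all $y\in[0,N]$. Such games are called *admissible*. The private type $U_i$ consists of the utility and the box. Put $\rho=L/(1-L)$ and $K=1+N\rho$.

The NE is described by the standard replacement function [16],

$$r_i(y)=\arg\max_{\beta_i}\{f_i(\beta_i)+\beta_i\,g_i'(y)\},$$

extended by constants outside $[0,N]$. This function is nonincreasing and $\rho$-Lipschitz. By the first-order conditions, a profile is a NE exactly when $\beta_i=r_i(\sum_j\beta_j)$ for all $i$. The excess

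$$h(y)=\sum_i r_i(y)-y$$

is continuous and strictly decreasing, with $h(0)\ge0\ge h(N)$. It therefore has one root $y^*$, and the unique NE $\beta^*$ has coordinates $\beta_i^*=r_i(y^*)$.

The differences $r_i(y)-\beta_i^*$ and $y^*-y$ all have the same sign, and their sum is $h(y)$. Hence

$$\sum_i|r_i(y)-\beta_i^*|\le|h(y)|.\tag{1}$$

### B. Problem formulation

In a *protocol*, the public history determines who speaks next and when to halt. A message comes from a countable alphabet. It may depend in any way on the history, the speaker's type and the speaker's independent private coins. Public coins are included, since an operator can broadcast them.

The protocol must halt almost surely in every admissible game. Its output $\hat\beta$ is a function of the transcript $\Pi$. It is *$\varepsilon$-accurate* if $\mathbb E\|\hat\beta-\beta^*\|_1\le\varepsilon$ in every admissible game.

For a finitely supported prior $\mu$ on $U=(U_1,\dots,U_N)$, the *leakage* is

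$$I_\mu(U;\Pi\mid\beta^*).$$

This is what the negotiation teaches an observer who already knows the equilibrium. Comparing an approximate computation with the exact answer follows [17]. Information is measured in nats.

Let $\Lambda(N,\varepsilon,L)$ be the infimum, over $\varepsilon$-accurate protocols, of the supremum of the leakage over priors.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $L\in(0,1)$, all $N\ge N_0(L)$ and all $0<\varepsilon\le1$,*

$$c\sqrt N\ln(N/\varepsilon)\le\Lambda(N,\varepsilon,L)\le C\sqrt N\ln(N/\varepsilon).$$

The theorem follows from Propositions 1 and 2 below. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Remark 1.** The probability of a history $\pi$ factors as $\prod_ip_i(\pi,U_i)$. Thus independent types remain independent given any history, and a message changes only its sender's posterior.

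Conditioning on $\beta^*$ also preserves independence, because it imposes the separate constraints $r_i(y^*)=\beta_i^*$. For independent types, therefore,

$$I(U;\Pi\mid\beta^*)=\sum_iI(U_i;\Pi\mid\beta^*,U_{-i}).$$

The $i$-th term is what the coalition of all competitors learns about operator $i$.

## III. Randomized negotiation

### A. Proposed distributed algorithm

Each stage has two parts. First, the operators announce noisy offers at a trial pool size, which gives an estimate $Z$ of the excess. By (1), their true offers differ from their final contributions by at most $|h|$ *in total*. Yet each operator can add noise of size $|h|/\sqrt N$ without spoiling the estimate.

Second, the trial size moves until the excess has changed by about $Z$. Poisson signals measure this change, so no slope is announced.

**Algorithm 1.** Set $y_0=N/2$ and $T=\lceil\log_2(10N^{3/2}/\varepsilon)\rceil$. For $n=0,\dots,T$, put $\sigma_n=\sqrt N\,2^{-n}$ and proceed as follows.

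1. Operator $i$ adds independent Laplace noise of scale $\sigma_n$ to $r_i(y_n)$. It rounds the result to the nearest multiple of $\sigma_n/N$ and broadcasts it. If $n=T$, output these offers and halt.
2. Let $Z$ be the sum of the offers minus $y_n$. If $Z=0$, set $y_{n+1}=y_n$ and start the next stage. Otherwise set $\eta=Z/(10K)$.
3. For $s=1,2,\dots$, operator $i$ broadcasts an independent Poisson variable with mean
$$\frac{100}{|Z|}\Big(\big|r_i(y_n+s\eta)-r_i(y_n+(s-1)\eta)\big|+\frac{|\eta|}{N}\Big).$$
Stop after the first $s$ at which the Poisson variables of this stage sum to at least $100$. Set $y_{n+1}=y_n+s\eta$.

The offers are signals and need not lie in the private boxes.

### B. Accuracy and leakage

Let $P_U$ be the law of the transcript. Let $Q_{\beta^*}$ be its law when every $r_i$ is replaced by the constant $\beta_i^*$. Anyone who knows the equilibrium can sample from $Q_{\beta^*}$.

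**Proposition 1.** *For $N\ge2$ and $0<\varepsilon\le1$, Algorithm 1 is $\varepsilon$-accurate, and in every admissible game*

$$D(P_U\,\|\,Q_{\beta^*})\le(T+1)\big(8\sqrt N+110\ln K\big).$$

*The same bound holds for the leakage under every prior.*

*Proof.* See Appendix A.

**Remark 2.** For independent types and fixed $L$, Remark 1 shows that the average operator reveals $O(\ln(N/\varepsilon)/\sqrt N)$ to all its competitors together. For fixed $\varepsilon$, this tends to zero.

**Remark 3.** The proof uses only that the $r_i$ are nonincreasing, $\rho$-Lipschitz and $[0,1]$-valued. It therefore also covers clearing a one-good market with such demand curves and supply $y$ at price $y$.

## IV. Leakage of arbitrary negotiations

### A. A family of games

The construction places $2^m$ candidate pool sizes on $m$ scales. On each scale, a fresh random set of about $\sqrt N$ operators responds to the pool size. Put

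$$q=N^{-1/2},\qquad k=\lceil\sqrt N\rceil,\qquad A_l=4^{l+1},\qquad H=100A_m.$$

Under a law $P$, the following variables are all independent:

- $b_i$ is uniform on $\{-H,\dots,H\}$.
- For $0\le l<m$, $Y_{il}$ is $0$ with probability $1-q$, and is otherwise uniform on $\{1,\dots,A_l\}$.

Let $\operatorname{ord}(s)$ be the exponent of $2$ in $s$. For $0\le t<2^m$, define

$$\varphi_i(t)=b_i-\sum_{s=1}^tY_{i,\operatorname{ord}(s)},\qquad z_t=k\sum_{s=1}^tA_{\operatorname{ord}(s)}.$$

Note that

$$\sum_{l<j}2^{j-1-l}A_l\le A_j/2.\tag{2}$$

In particular, $0\le b_i-\varphi_i(t)\le A_m/2$.

Interpolate the points $(z_t,\varphi_i(t))$ by cubic pieces with zero derivative at each $z_t$, and extend by constants. This gives a nonincreasing $C^1$ function $\Phi_i$ with $|\Phi_i|\le2H$ and $|\Phi_i'|\le2/k$. For $y\in[0,N]$, put

$$z=16H\Big(y-\frac N2\Big),\qquad r_i(y)=\frac12+\frac1{16H}\Big(\frac32\Phi_i(z)-\frac z{2N}\Big).\tag{3}$$

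Then $r_i\in[1/16,15/16]$ and $-4/\sqrt N\le r_i'<0$. This is the replacement function for $f_i(\beta_i)=-\beta_i^2/2$ and $g_i'=r_i$, on the box $[1/16,15/16]$. Once $4/\sqrt N\le\rho$, all these games are admissible. They also satisfy the strict condition $-1<J_i<0$ of [1].

By (3), the equilibrium equation is $\sum_i\Phi_i(z)=z$. Define

$$E_t=\Big\{\sum_i\varphi_i(t)=z_t\Big\},\qquad E=\bigcup_tE_t,\qquad\mu=P(\,\cdot\mid E).$$

The events $E_t$ are disjoint, since the NE is unique. Under $\mu$, let $t$ denote the index of the event that occurs. Knowing $\beta^*$ is then equivalent to knowing $(t,\varphi_1(t),\dots,\varphi_N(t))$.

### B. Lower bound for randomized protocols

The first lemma concerns one operator and two candidate pool sizes. Whatever the operator discloses, it reveals something beyond its contribution for at least one of the candidates.

**Lemma 1.** *Let $\xi$ be uniform on $A$ consecutive integers. Independently, let $Y$ be $0$ with probability $1-q\ge1/2$, and otherwise uniform on $\{1,\dots,A\}$. Call their joint law $\nu$, and put $\xi^0=\xi$ and $\xi^1=\xi-Y$. For a law $\nu'\ll\nu$ and $v\in\{0,1\}$, let*

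$$\ell_v=\sum_x\nu'(\xi^v=x)\,D\big(\nu'(Y\in\cdot\mid\xi^v=x)\,\big\|\,\nu(Y\in\cdot\mid\xi^v=x)\big).$$

*Then $\ell_0+\ell_1\ge(q/9)\operatorname{TV}(\nu',\nu)^2$, where $\operatorname{TV}$ is total variation distance.*

*Proof.* See Appendix B.

The second lemma will show that both candidates remain plausible while many operators have disclosed little.

**Lemma 2.** *For each $R\ge2$ there are $\gamma>0$ and $n_0$ with the following property. Let $A\ge2$ be an integer and let $n\ge n_0$. Let $X_1,\dots,X_n$ be independent integer variables, each supported in an interval of length at most $RA$. Suppose that at least $n/4$ of them are within total variation $1/10$ of a uniform law on $A$ consecutive integers. Then*

$$\Pr\Big(\sum_iX_i=s\Big)\ge\frac\gamma{A\sqrt n}$$

*for every integer $s$ with $|s-\mathbb E\sum_iX_i|\le RA\sqrt n$.*

*Proof.* See Appendix C.

Together, these lemmas force leakage of order $qN=\sqrt N$ on every scale. Write $Y_j=(Y_{ij})_i$ and $Y_{<j}=(Y_0,\dots,Y_{j-1})$.

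**Lemma 3.** *There are absolute constants $p_0,c_0>0$ such that the following holds for all $N\ge N_0(L)$ and $m\ge1$. Suppose that a function of the transcript of a protocol equals $t$ with $\mu$-probability at least $1-p_0$. Then*

$$I_\mu(Y_j;\Pi\mid\beta^*,Y_{<j})\ge c_0\sqrt N\qquad(0\le j<m).$$

*Proof.* See Appendix D.

**Proposition 2.** *Let $N\ge N_0(L)$ and $0<\varepsilon\le1$.*

*(i) There is a prior under which every $\varepsilon$-accurate protocol leaks at least $c\sqrt N\ln(N/\varepsilon)$.*

*(ii) There is a prior with i.i.d. types under which every $\varepsilon$-accurate protocol leaks at least $c\sqrt N$.*

*Proof.* See Appendix E.

### C. Lower bound for deterministic protocols

**Proposition 3.** *Let $N\ge N_0(L)$ and $0<\varepsilon\le1$. Every deterministic $\varepsilon$-accurate protocol, even one with real-valued messages, leaks at least $\lfloor N/20\rfloor\ln1.05$ under some prior.*

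*Proof.* See Appendix F.

**Remark 4.** Proposition 3 covers parallel and sequential Jacobi play with any deterministic smoothing and stopping rules, whenever the resulting protocol is $\varepsilon$-accurate.

## V. Conclusions

In large admissible pooling games, the optimal worst-case leakage of a public negotiation has order $\sqrt N\ln(N/\varepsilon)$. Noisy offers attain this order because all operators respond to the pool size in the same direction. No protocol does better, and deterministic protocols leak at least order $N$.

The results assume that operators follow the protocol, and they do not apply to private channels or computational secrecy. The constants are not optimized, and the lower bounds are not claimed for small $N$. For independent types, the dependence on $N$ is settled up to a logarithm, but the dependence on $\varepsilon$ remains open.

## Appendix

### A. Proof of Proposition 1

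*Accuracy.* Write $\|X\|=(\mathbb EX^2)^{1/2}$. At stage $n$ we have $Z=h(y_n)+e_n$, where noise and rounding give

$$\|e_n\|\le\sigma_n\big(\sqrt{2N}+\tfrac12\big)\le2N2^{-n}.$$

Condition on the history before step 3, with $Z\ne0$. By monotonicity, the Poisson means at step $s$ sum to

$$\frac{100}{|Z|}\big|h(y_n+s\eta)-h(y_n+(s-1)\eta)\big|\in[10/K,\,10].$$

Realize the successive totals as increments of a unit-rate Poisson process. Its hundredth point $\Gamma$ has mean $100$ and standard deviation $10$. Thus step 3 ends almost surely, and the sum $M$ of all the means used lies in $[\Gamma,\Gamma+10]$.

Put $\theta=M/100-1$. Conditionally on the history, $\|\theta\|\le1/5$ and $\mathbb EM\le110$. Since $h(y_n)-h(y_{n+1})=ZM/100$,

$$h(y_{n+1})=-e_n-Z\theta.$$

This also holds when $Z=0$, with $\theta=0$. Therefore

$$\|h(y_{n+1})\|\le\tfrac65\|e_n\|+\tfrac15\|h(y_n)\|.$$

As $|h(y_0)|\le N/2$, induction gives

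$$\|h(y_n)\|\le8N2^{-n}=8\sqrt N\sigma_n.\tag{4}$$

By (1) and (4),

$$\mathbb E\|\hat\beta-\beta^*\|_1\le8N2^{-T}+\big(N+\tfrac12\big)\sigma_T\le10N^{3/2}2^{-T}\le\varepsilon.$$

*Leakage.* Apply the chain rule for relative entropy, message by message. The quantities $y_n$, $Z$ and $\eta$ are the same functions of the history under $P_U$ and $Q_{\beta^*}$.

Two Laplace laws of scale $\sigma$ with centers at distance $d$ have relative entropy at most $d/\sigma$. Rounding cannot increase it. By (1) and (4), the offers of stage $n$ contribute at most $\mathbb E|h(y_n)|/\sigma_n\le8\sqrt N$.

A Poisson message has mean $\lambda_0=10/(NK)$ under $Q_{\beta^*}$, and some mean $\lambda\in[\lambda_0,K\lambda_0]$ under $P_U$. Its relative entropy is

$$\lambda\ln(\lambda/\lambda_0)-\lambda+\lambda_0\le\lambda\ln K.$$

Step 3 therefore contributes at most $(\mathbb EM)\ln K\le110\ln K$ per stage. Summing over the stages gives the stated bound.

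Finally, $Q_{\beta^*}$ depends only on $\beta^*$. Hence $I_\mu(U;\Pi\mid\beta^*)\le\mathbb E_\mu D(P_U\|Q_{\beta^*})$ for every prior $\mu$. ∎

### B. Proof of Lemma 1

All expectations are under $\nu$. Put

$$u=\sqrt{d\nu'/d\nu},\qquad a_v(x)=\mathbb E[u^2\mid\xi^v=x]^{1/2},\qquad\ell=\ell_0+\ell_1.$$

Apply the inequality $D(p\|p')\ge\sum(\sqrt p-\sqrt{p'})^2$ for each value of $\xi^v$. It gives $\ell_v\ge\mathbb E(u-a_v(\xi^v))^2$, and hence

$$\mathbb E\big(a_0(\xi^0)-a_1(\xi^1)\big)^2\le2\ell.$$

Let $x$ and $x'$ range over the support of $\xi$. The event $(\xi^0,\xi^1)=(x,x')$ has probability $q/A^2$ if $x>x'$, and probability $(1-q)/A\ge q/A$ if $x=x'$. Thus

$$
\begin{aligned}
\operatorname{Var}a_0(\xi)&=\frac1{A^2}\sum_{x>x'}\big(a_0(x)-a_0(x')\big)^2\\
&\le\frac2{A^2}\sum_{x>x'}\big(a_0(x)-a_1(x')\big)^2+\frac2A\sum_{x'}\big(a_0(x')-a_1(x')\big)^2\\
&\le\frac2q\,\mathbb E\big(a_0(\xi^0)-a_1(\xi^1)\big)^2\le\frac{4\ell}q.
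\end{aligned}
$$

It follows that $\operatorname{Var}u\le2\ell_0+2\operatorname{Var}a_0(\xi)\le9\ell/q$. The standard bound $\operatorname{TV}(\nu',\nu)^2\le1-(\mathbb Eu)^2=\operatorname{Var}u$ finishes the proof. ∎

### C. Proof of Lemma 2

The proof extracts a uniform component, a standard device for local limit theorems; compare [18]. It also uses the Berry–Esseen theorem in this form: the distribution function of a standardized sum of $n$ i.i.d. nonconstant uniform variables on an integer interval is within $C/\sqrt n$ of the standard normal distribution function.

Take two of the nearly uniform variables, translated so that their reference sets are $\{0,\dots,A-1\}$. For each of them, at most $A/5$ points of this set have mass below $1/(2A)$.

An integer $s$ with $|s-(A-1)|\le A/2$ has at least $A/2$ ordered representations as a sum of two points of the set. At least $A/10$ of these avoid the light points. Hence the sum of the two variables equals $s$ with probability at least $1/(40A)$.

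There are $B=2\lfloor A/2\rfloor+1\ge A$ such integers $s$. The sum can therefore be generated by a coin which, with probability $1/40$, selects a uniform variable on $B$ consecutive integers.

Do this for $\lfloor n/8\rfloor$ disjoint pairs. Condition on the coins and on everything other than the selected uniform variables. Then $\sum_iX_i=M+W$. Here $M$ is the conditional mean, which is an integer because $B$ is odd. The variable $W$ is a sum of $n'$ independent centered uniform variables.

We have $\operatorname{Var}M\le\operatorname{Var}\sum_iX_i\le nR^2A^2/4$. For large $n$, Chebyshev's inequality shows that with probability at least $1/2$,

$$n'\ge n/400\qquad\text{and}\qquad\Big|M-\mathbb E\sum_iX_i\Big|\le RA\sqrt n.$$

On this event, any $s$ as in the lemma satisfies $|s-M|\le2RA\sqrt n$. The conditional law of $W$ is symmetric and unimodal, so

$$\Pr(W=s-M)\ge\frac{\Pr\big(2RA\sqrt n\le W\le(2R+1)A\sqrt n\big)}{A\sqrt n+1}.$$

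The variance of $W$ lies between $cA^2n$ and $A^2n$. By Berry–Esseen, once $n\ge n_0(R)$, the numerator is at least a positive constant depending only on $R$. ∎

### D. Proof of Lemma 3

Fix $j$ and write $A=A_j$. Divide the indices into $2^{m-1}$ pairs $(t_0,t_1)$, where bit $j$ of $t_0$ is zero and $t_1=t_0+2^j$. For a given pair, put $X_i^v=\varphi_i(t_v)$.

Among $t_0+1,\dots,t_1$, exactly one integer has $\operatorname{ord}=j$, and $2^{j-1-l}$ have $\operatorname{ord}=l$ for each $l<j$. Thus

$$X_i^1=X_i^0-Y_{ij}-D_i,\qquad D_i=\sum_{l<j}2^{j-1-l}Y_{il}.$$

The proof uses only that the targets $z_t$ are integers with $\Phi_i(z_t)=\varphi_i(t)$, and the following consequences of (2):

$$|z_{t_0}|\le H\sqrt N,\qquad0<z_{t_1}-z_{t_0}\le4A\sqrt N.\tag{5}$$

Unless marked otherwise, probabilities and expectations refer to the product law $P$, with the pair fixed.

**Step 1: normalization.** By Berry–Esseen, $b_1+\dots+b_{N-1}$ falls in any interval of length $2H$ with probability at most $C/\sqrt N$. Adding the uniform variable $b_N$ shows that every atom of $\sum_ib_i$ is at most $C/(H\sqrt N)$. Conditioning on all the $Y_{il}$ gives

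$$P(E)\le\frac{C\,2^m}{H\sqrt N}.\tag{6}$$

**Step 2: side information.** Divide the integers into *cells* $\{aA,\dots,aA+A-1\}$. Let $S$ consist of the pair, $Y_{<j}$, and the cell containing each $X_i^0$. Given $S$, the types are independent under $P$.

Call $i$ *interior* if $-H\le X_i^0<H-A_m$. This range is a union of $G=199A_m/A$ cells. Whatever the $Y_{il}$ are, $X_i^0$ takes each value in this range with probability $1/(2H+1)$. This has two consequences:

- An operator is interior with probability at least $0.99$.
- For interior $i$, the law of $(X_i^0,Y_{ij})$ given $S$ is the law $\nu$ of Lemma 1.

Put $M_v=\mathbb E[\sum_iX_i^v\mid S]$. Call $S$ *good* if at most $N/8$ operators are not interior and $|M_v-z_{t_v}|\le20A\sqrt N$ for both $v$. We claim that, for each pair,

$$P(S\text{ is good})\ge cA/H.\tag{7}$$

To prove this, let $\mathcal F$ record $Y_{<j}$, the set of interior operators, and the cells of the other operators. Consider three events.

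- At most $N/8$ operators are not interior. By Markov's inequality, this fails with probability at most $0.08$.
- $M_0-M_1\le15A\sqrt N$. The difference equals $\sum_i(D_i+\mathbb E[Y_{ij}\mid S])$, so it is nonnegative and $\mathcal F$-measurable. By (2), its mean is at most $1.5A\sqrt N$. The event fails with probability at most $0.1$.
- $|\mathbb E[M_0\mid\mathcal F]-z_{t_0}|\le10H\sqrt N$. The sum $\sum_iX_i^0$ has mean of modulus at most $NqA_m/2\le H\sqrt N$, and variance at most $4NH^2$. By (5) and Chebyshev's inequality, the event fails with probability at most $1/16$.

All three are $\mathcal F$-measurable, and they hold together with probability at least $1/2$. Fix a value of $\mathcal F$ for which they hold.

Then $M_0$ is a constant plus $A$ times a sum of at least $7N/8$ independent cell indices, each uniform on $G$ consecutive integers. At least $\sqrt N$ integer values of this sum give $|M_0-z_{t_0}|\le A\sqrt N$. Since $H/A\le G$, these values lie within $11G\sqrt N$ of its mean. By Lemma 2, with $G$ in place of $A$ and $R=12$, each has probability at least $c/(G\sqrt N)$.

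For these values, (5) also gives $|M_1-z_{t_1}|\le(1+15+4)A\sqrt N$. Since $G\le2H/A$, this proves (7).

**Step 3: stopping the protocol.** Given $S$ and a history, the $P$-posterior is a product, by Remark 1. Call an interior operator *exposed* if the current posterior of $(X_i^0,Y_{ij})$ is at total variation distance more than $1/20$ from $\nu$.

Initially no operator is exposed, and a message changes the number exposed by at most one. Stop when this number first reaches $\lceil N/8\rceil$, or when the protocol halts. Let $\pi$ be the history at that time. Call $(S,\pi)$ *cut* if the number reached $\lceil N/8\rceil$, and *complete* otherwise.

Call $(S,\pi)$ *good* if $S$ is good and

$$\Big|\mathbb E\Big[\sum_iX_i^v\,\Big|\,S,\pi\Big]-M_v\Big|\le2A\sqrt N\qquad(v=0,1).$$

Given $S$, each $X_i^v$ lies in an interval of length $2A$, so $\operatorname{Var}(\sum_iX_i^v\mid S)\le NA^2$. By Chebyshev's inequality, the two displayed conditions hold together with conditional probability at least $1/2$.

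For good $(S,\pi)$, more than $N/2$ operators are interior and unexposed. For each of them, both $X_i^0$ and $X_i^1$ are within total variation $1/20+q\le1/10$ of a uniform law on $A$ consecutive integers.

Now fix any operator $i$ and apply Lemma 2, with $R=24$, to the other $N-1$ operators. For both $v$ and every possible value $x$,

$$P(E_{t_v}\mid S,\pi,X_i^v=x)\ge\frac\gamma{A\sqrt N},$$

where $\gamma$ is absolute. In particular, $P(E)>0$. For good $(S,\pi)$, define

$$w(S,\pi)=\frac{\gamma\,P(S,\pi)}{A\sqrt N\,P(E)}.$$

Under $\mu$, form $S$ and $\pi$ from the pair that contains the true index $t$. Then

$$\mu(t=t_v,\,S,\,\pi,\,X_i^v=x)\ge w(S,\pi)\,P(X_i^v=x\mid S,\pi).\tag{8}$$

Sum the weights over all good $(S,\pi)$, for all $2^{m-1}$ pairs. By (6) and (7),

$$\sum w(S,\pi)\ge2^{m-1}\cdot\frac{cA}{H}\cdot\frac\gamma{A\sqrt N}\cdot\frac{H\sqrt N}{C\,2^m}=:2p_0.$$

This defines the absolute constant $p_0$.

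If $(S,\pi)$ is complete, then $\pi$ determines the guess for $t$. That guess is wrong for at least one of $t_0$ and $t_1$. By (8), summed over $x$, a good complete $(S,\pi)$ contributes at least $w(S,\pi)$ to the error probability. The error probability is at most $p_0$, so

$$\sum_{\text{good, cut}}w(S,\pi)\ge p_0.\tag{9}$$

**Step 4: counting information.** Under $\mu$, the variable $S$ is a function of $(\beta^*,Y_{<j},Y_j)$, and it contains $Y_{<j}$. Also, $\pi$ is a function of $(S,\Pi)$. The chain rule and data processing give

$$I_\mu(Y_j;\Pi\mid\beta^*,Y_{<j})\ge I_\mu(Y_j;\Pi\mid\beta^*,S)\ge I_\mu(Y_j;\pi\mid\beta^*,S).$$

Fixing $(\beta^*,S)$ fixes the side $v$ and the vector $X^v$, and this vector implies $E_{t_v}$. The conditional law of the types under $\mu$ is therefore $P(\,\cdot\mid S,X^v)$. This is a product law, and it remains so given $\pi$. Relative entropy adds over products, so

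$$I_\mu(Y_j;\pi\mid\beta^*,S)=\mathbb E_\mu\sum_iD\big(P(Y_{ij}\in\cdot\mid S,\pi,X_i^v)\,\big\|\,P(Y_{ij}\in\cdot\mid S,X_i^v)\big).$$

All terms are nonnegative. Keep only those with $(S,\pi)$ good and cut and with $i$ exposed, and apply (8) for both $v$.

Since $S$ determines $D_i$, the resulting sum over $v$ and $x$ is $w(S,\pi)(\ell_0+\ell_1)$. Here $\ell_0$ and $\ell_1$ are the quantities of Lemma 1 for the posterior of operator $i$. That lemma and (9) now give

$$I_\mu(Y_j;\Pi\mid\beta^*,Y_{<j})\ge p_0\cdot\frac N8\cdot\frac q9\cdot\frac1{400}=c_0\sqrt N.\qquad∎$$

### E. Proof of Proposition 2

(i) By (3), distinct candidate pool sizes differ by at least $kA_0/(16H)=k/(1600\cdot4^m)$. Guess the candidate nearest to $\sum_i\hat\beta_i$. By Markov's inequality, the guess is wrong with probability at most $3200\cdot4^m\varepsilon/\sqrt N$.

Choose the largest $m$ for which this bound is at most $p_0$. For large $N$, we have $m\ge1$ and

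$$m\ge\log_4(\sqrt N/\varepsilon)-C\ge c\ln(N/\varepsilon).$$

The types determine all the $Y_{il}$. The chain rule and Lemma 3 give

$$I_\mu(U;\Pi\mid\beta^*)\ge\sum_{j<m}I_\mu(Y_j;\Pi\mid\beta^*,Y_{<j})\ge c_0m\sqrt N.$$

(ii) Take $m=1$ and use the i.i.d. prior $P$ itself. Each $\Phi_i$ is constant for $z\le0$ and for $z\ge4k$. For each integer $0\le s\le\sqrt N$, let

$$E^{(s)}=\Big\{\sum_i\varphi_i(0)=-s\Big\}\cup\Big\{\sum_i\varphi_i(1)=4k+s\Big\}.$$

This is the event that the equilibrium lies at $z=-s$ or at $z=4k+s$. These events are therefore disjoint and determined by $\beta^*$. Since $H$ is now a constant, Lemma 2 gives $P(E^{(s)})\ge c/\sqrt N$.

The targets $-s$ and $4k+s$ satisfy the conditions used in Appendix D, including (5). As in (i), the protocol distinguishes them with error at most $p_0$ when $N$ is large. Lemma 3 thus applies to each conditional prior, and

$$I_P(U;\Pi\mid\beta^*)\ge\sum_sP(E^{(s)})\,I_{P(\cdot\mid E^{(s)})}(U;\Pi\mid\beta^*)\ge c\sqrt N.\qquad∎$$

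### F. Proof of Proposition 3

Choose $k'\in\{k,k+1\}$ with the parity of $N$. Use (3) with $H=1$ and three types:

- the constant function $\Phi=+1$;
- the constant function $\Phi=-1$;
- a *flexible* type, equal to $+1$ for $z\le-k'$ and to $-1$ for $z\ge k'$, interpolated as before.

Call $z=-k'$ side $0$ and $z=k'$ side $1$. An *outcome* is a side $v$ together with a vector $x\in\{\pm1\}^N$ whose sum is the corresponding $z$. All profiles taking the values $x$ on side $v$ have the same NE. For large $N$, the pool sizes on the two sides differ by more than $2\ge2\varepsilon$.

Restricted to these $3^N$ profiles, the protocol is a finite tree. The profiles that reach a node form a product $\prod_i\mathcal T_i$. Call $i$ *touched* if $\mathcal T_i$ does not contain all three types.

Put $d=\lfloor N/20\rfloor$. The protocol cannot halt with fewer than $d$ operators touched. Indeed, constant types for the untouched operators can then produce an outcome on either side, and no output is accurate for both. Cut each branch at its first node with $d$ touched operators.

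For a nonempty set $\mathcal T$ of types, let $a_v(\mathcal T)$ be half the number of values that its members take on side $v$. Put $\psi=\sqrt{a_0a_1}$. Then:

- $\psi=1$ for the full set and for the pair of constant types;
- $\psi=1/\sqrt2$ for the other two pairs;
- $\psi=1/2$ for singletons.

Splitting the full set gives parts whose $\psi$-values sum to at least $\alpha=1/2+1/\sqrt2>1.2$. Splitting a pair never decreases the sum. Hence the weight $\alpha^{-\#\text{touched}}\prod_i\psi(\mathcal T_i)$ of a node is at most the total weight of its children. The root has weight $1$, so

$$\sum_{\text{cut nodes}}\prod_i\psi(\mathcal T_i)\ge\alpha^d.$$

Choose $v$ uniformly, and then choose a uniform outcome on side $v$. Given fewer than $d$ coordinates of $x$, another coordinate takes either value with probability at least $((N-k')/2-d)/N\ge0.44$, for large $N$.

Compatibility with a cut node fixes at most $d$ coordinates, namely those with $a_v(\mathcal T_i)=1/2$. Given $v$, the node is therefore reached by some profile with the chosen outcome with probability at least $0.88^d\prod_ia_v(\mathcal T_i)$.

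Average over $v$ and use the arithmetic–geometric mean inequality. The expected number of cut nodes reached in this way is at least $(0.88\alpha)^d\ge1.05^d$.

Some outcome is therefore shared by at least $1.05^d$ profiles with distinct transcripts. Under the uniform prior on these profiles, $\beta^*$ is constant and the leakage is at least $d\ln1.05$. ∎
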